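# The Optimal Competitive Ratio of Non-Negative Unbiased Formulae for the Potentials of a Restarted Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the potential (the value function) of a network with non-negative costs can be estimated from one episode of the restarted diffusion. We consider the formulae which read only the costs and discount factors met during the episode, and which are non-negative and unbiased on every network. For $\alpha>1$, we compare the $\alpha$-th moment of such a formula, network by network, with the least moment that any of them achieves. We prove that the best possible worst-case ratio is exactly

$$R_\alpha=(\alpha-1)^{\alpha-1}\min_{x>0}\frac{e^x-1}{x^\alpha}.$$

For the second moment this is $1.5441\ldots$, while the ratio of the Feynman-Kac formula is at least $4$. An explicit formula attains $R_\alpha$, even when the discount factors depend on the action. The lower bound already holds on deterministic lines, with a constant discount factor tending to one. As consequences, the universal ratio of monotone estimation is $R_2$, and the optimal competitive ratio of online speed scaling with deadlines, with power exponent $\alpha$, is $R_\alpha$.

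## Introduction

An agent moves on a network and pays a cost for each action. The action goes through with some probability, called its transmittance (or discount factor). Otherwise, the episode ends and the process restarts. The potential of a state is the expected cost of an episode begun there. This is the model of *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*, which we refer to as OPG. Its stochastic algorithm estimates potentials by averaging a formula over independent episodes, so the moments of that formula govern the number of episodes needed.

**Two formulae for the potentials.** The Feynman-Kac formula (OPG, Lemma 42) adds up the costs of the episode. The last state formula (OPG, Lemma 43) divides the last cost by the last probability of restart. OPG expects, without proof, that the first has the smaller variance.

Both formulae are classical in Monte Carlo methods, as the collision estimator (Wasow 1952) and the absorption estimator (Forsythe and Leibler 1950). It has been known since Wasow that neither is always better. Later comparisons give sufficient conditions or treat particular models (Lux 1980; Mortier, Baelmans and Samaey 2025). Lemma 3 records, with sharp constants, what remains true of the expectation of OPG.

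**How far can a formula be improved?** Since neither formula wins, we compare them with all formulae of the same kind: non-negative functions of the observed costs and transmittances, unbiased on every network with non-negative costs. The competitive ratio of a formula is the worst ratio, over networks, between its $\alpha$-th moment and that of a competitor chosen with knowledge of the network.

**Contribution.** We show that the least competitive ratio is $R_\alpha$. Theorem 9 gives a formula which attains it. Theorem 10 gives the lower bound: against any formula, it builds a deterministic line on which the ratio is arbitrarily close to $R_\alpha$, or larger.

The lower bound needs a transmittance close to one, and we do not determine the best ratio for a fixed transmittance. The ratio concerns moments, because no finite ratio is possible for variances (Section 1.3). Our formula is also more costly to evaluate than a sum, as it involves a one-dimensional integral.

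**Closest earlier work.** On deterministic networks, our question is an instance of monotone estimation. Cohen and Kaplan (2013) introduced the competitive ratio for second moments in that setting, and identified the best competitor through a convex hull. Cohen (2014a) showed that the L\* estimator, which is here the Feynman-Kac formula, has ratio $4$. Cohen (2014b) studied the best ratio valid for all monotone estimation problems, and placed it between $1.44$ and $3.375$.

The question is also related to online speed scaling (Yao, Demers and Shenker 1995). There, the Feynman-Kac formula is the algorithm Optimal Available, of ratio $\alpha^\alpha$ (Bansal, Kimbrel and Pruhs 2007). The best bounds known to us for $\alpha=2,3$ are those of Bansal, Chan, Katz and Pruhs (2012), whose lower bound is $e^{\alpha-1}/\alpha$. Corollaries 13 and 14 close these gaps.

| Problem | Earlier lower bound | Earlier upper bound | Exact value |
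|---|---|---|---|
| Monotone estimation | $1.44$ | $3.375$ | $1.5441\ldots$ |
| Speed scaling, $\alpha=2$ | $1.35\ldots$ | about $2.4$ | $1.5441\ldots$ |
| Speed scaling, $\alpha=3$ | $2.46\ldots$ | about $6.7$ | $2.814\ldots$ |

We borrow the convex hull description of the optimum from these works. Our formula uses a log-uniform weight, a device familiar from randomised doubling (Chrobak and Kenyon-Mathieu 2006).

**Organisation of the exposition.** Section 1 defines the problem and compares the two classical formulae. Section 2 represents an episode on the unit segment. The optimal formula is in Section 3, the lower bound in Section 4, and the two consequences in Section 5. The longer proofs are in the appendices.

## 1 Formulae for the potentials over a network

We define episodes and formulae in Section 1.1, and compare the two formulae of OPG in Section 1.2. The competitive ratio is introduced in Section 1.3.

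### 1.1 Networks, episodes and admissible formulae

**Definition 1 (Network, episode, potential).**

1. A network has finitely many states and actions. An action $a$ in a state $s$ has a cost $C_s(a)\ge0$, a transition law $p_{s,a}$ and a transmittance $\gamma_{s,a}\in[0,1)$. We write $\gamma_\infty$ for the largest transmittance. A network always comes with a policy and a starting state.
2. The *trajectory* is the infinite sequence of states and actions generated by the policy and the transition laws, without restarts. We write $C_t$ and $\gamma_t$ for its cost and transmittance at step $t$, and $\Gamma_t=\gamma_0\cdots\gamma_{t-1}$, with $\Gamma_0=1$.
3. Given the trajectory, the last step $T$ satisfies $\mathbb P(T\ge t)=\Gamma_t$. The *episode* is $(C_t,\gamma_t)_{0\le t\le T}$. The *potential* is $V=\mathbb E\sum_{t\ge0}\Gamma_tC_t$.
4. For $0<\gamma<1$, a *$\gamma$-line* has states $0,\dots,n$ and starts at $0$. State $i$ has a single action, of transmittance $\gamma$, which leads to $\min(i+1,n)$. The cost at $n$ is zero.

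With a uniform restart distribution, every $\gamma$-line satisfies Assumption 2 of OPG.

**Definition 2 (Admissible formula).** A formula $H$ is a non-negative function of the episode. It is *admissible* if $\mathbb E H=V$ on every network.

The two formulae of OPG are admissible:

$$H^{\rm FK}=\sum_{t\le T}C_t,\qquad H^{\rm last}=\frac{C_T}{1-\gamma_T}.$$

### 1.2 Comparing the Feynman-Kac and last state formulae

**Lemma 3 (Sharp comparison of the two formulae).** Let $0<\gamma<1$, and write $\operatorname{sd}$ for the standard deviation. On every network with $\gamma_\infty\le\gamma$,

$$\mathbb E\,(H^{\rm FK})^2\le(1+\sqrt\gamma)^2\,\mathbb E\,(H^{\rm last})^2,$$

$$\operatorname{sd}(H^{\rm FK})\le(1+\sqrt\gamma)\operatorname{sd}(H^{\rm last})+\sqrt\gamma\,V.$$

None of the three constants can be lowered, even on deterministic networks with constant transmittance $\gamma$.

The proof is in Section A.1. It adapts the standard argument for Hardy's inequality (Hardy, Littlewood and Pólya 1934, Chapter IX).

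In the other direction, consider the $\gamma$-line with costs $1,0,0,\dots$. There $H^{\rm FK}=1$, while $\mathbb E(H^{\rm last})^2=1/(1-\gamma)$.

### 1.3 Competitive ratio

From now on, $\alpha>1$ is fixed.

**Definition 4 (Competitive ratio).** The competitive ratio of an admissible formula $H$ is the least $R\le\infty$ such that $\mathbb E H^\alpha\le R\,\mathbb E\tilde H^\alpha$ for every network and every admissible formula $\tilde H$.

For $\alpha=2$, Section 1.2 shows that $H^{\rm FK}$ has ratio at least $4$, and that $H^{\rm last}$ has infinite ratio.

**Moments and variances.** For $\alpha=2$, a ratio $R$ means that $\operatorname{Var}H\le R\operatorname{Var}\tilde H+(R-1)V^2$. Some such additive term is unavoidable. At constant transmittance $\gamma\in(0,1)$, the formula $H^{\rm FK}$ has zero variance for the costs $1,0,0,\dots$, and $H^{\rm last}$ has zero variance for the costs $1,1,1,\dots$. A formula with zero variance in both cases would return both $1$ and $1/(1-\gamma)$ on the one-step episode $(1,\gamma)$.

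**Notations 5 (The constants).** The function $(e^x-1)/x^\alpha$ is least at the unique positive root $x$ of $x=\alpha(1-e^{-x})$. We put $w=e^{x/(\alpha-1)}$. Then

$$\log w=\frac{\alpha}{\alpha-1}\left(1-w^{1-\alpha}\right),\qquad R_\alpha=\frac{w^{\alpha-1}-1}{(\alpha-1)(\log w)^\alpha}=\frac{w^{\alpha-1}}{\alpha(\log w)^{\alpha-1}}.\tag{1}$$

The function $\xi\mapsto\alpha(1-e^{-\xi})-\xi$ is strictly concave and vanishes at $0$ and $x$. Its derivative at $x$ is therefore negative, which gives $x>\alpha-1$, that is, $w>e$. It is also non-negative on $[0,x]$, which gives

$$h(v):=\log\frac1v-\frac{\alpha}{\alpha-1}\left(1-v^{\alpha-1}\right)\le0\qquad\text{for }\frac1w\le v\le1.\tag{2}$$

For $\alpha=2$, we have $w=4.9215\ldots$

## 2 Representation of an episode on the unit segment

We measure time by the probability that the restart has already occurred. A formula then becomes a rate at which the costs are paid off.

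**Definition 6 (Profile of a trajectory).** Put $\tau_t=1-\Gamma_t$. The *profile* $W$ is the continuous function on $[0,1]$ with $W(0)=0$ and slope

$$c(\tau)=\frac{C_t}{1-\gamma_t}\qquad\text{on }[\tau_t,\tau_{t+1}).$$

For $\lambda>0$ and $0\le\tau<1$, we define

$$m(\lambda)=\min_{0\le r\le1}\big(W(r)+\lambda(1-r)\big),\qquad O(\lambda)=W(1)-m(\lambda),$$

$$z(\tau)=\max_{0\le r\le\tau}\frac{W(\tau)-W(r)}{1-r},\qquad \Phi(W)=\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}O(\lambda)\,d\lambda.$$

We have $W(\tau_{t+1})=\sum_{i\le t}\Gamma_iC_i$, so $V=\mathbb E\,W(1)$. The function $m$ is non-decreasing, satisfies $m(\lambda)\le\lambda$, and equals $W(1)$ for $\lambda\ge\sup c$. In particular, $\Phi(W)$ is finite.

Given the trajectory, $\{T=t\}$ has probability $\tau_{t+1}-\tau_t$, and the episode then reveals $W$ on $[0,\tau_{t+1}]$. To a formula $H$ we associate the function $y$ equal to $H\big((C_i,\gamma_i)_{i\le t}\big)$ on $[\tau_t,\tau_{t+1})$. The conditional mean and $\alpha$-th moment of $H$ are $\int_0^1y$ and $\int_0^1y^\alpha$.

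**Lemma 7 (Least moment of an admissible formula).**

1. On every network, every admissible formula satisfies $\mathbb E H^\alpha\ge\mathbb E\,\Phi(W)$.
2. For every $\gamma$-line, some admissible formula satisfies $\mathbb E H^\alpha=\Phi(W)$ on that line.
3. For every trajectory, $\Phi(W)=\alpha\int_0^1z^{\alpha-1}\,dW$.

The proof is in Section A.2.

## 3 A formula with optimal ratio

We share the costs among a continuum of servers. The server $\lambda$ pays at rate $\lambda$ whenever it has something to pay. A cost which arrives at time $\tau$ is spread log-uniformly over the servers between $z(\tau)$ and $w\,z(\tau)$.

**Algorithm 8 (The formula $H^*$).** Given an episode, define, for $\lambda>0$ and $\tau\le\tau_{T+1}$,

$$\begin{aligned}
W_\lambda(\tau)&=\min\Big\{W(\tau),\ \min_{r\le\tau}\big(W(r)+\lambda(1-r)\big)\Big\},\\
D_\lambda(\tau)&=W_\lambda(\tau)-W_{\lambda/w}(\tau),\\
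P_\lambda(\tau)&=\min_{r\le\tau}\big(D_\lambda(r)+\lambda(\tau-r)\big).
\end{aligned}$$

Return

$$H^*=\frac1{\log w}\int_0^\infty\frac{P_\lambda(\tau_{T+1})-P_\lambda(\tau_T)}{\tau_{T+1}-\tau_T}\,\frac{d\lambda}\lambda.$$

Here $D_\lambda$ is the amount the server $\lambda$ has received, and $P_\lambda$ is the amount it has paid. Both use only the revealed part of $W$.

**Theorem 9 (Upper bound).** The formula $H^*$ is admissible. On every network, $\mathbb E(H^*)^\alpha\le R_\alpha\,\mathbb E\,\Phi(W)$. Its competitive ratio is therefore at most $R_\alpha$.

*Proof.* Fix a trajectory. For $r>\tau$ we have $W(r)\ge W(\tau)$, so $W_\lambda=\min(W,m(\lambda))$. Hence $D_\lambda$ is non-decreasing, with $D_\lambda(0)=0$. It follows that $P_\lambda$ is non-decreasing and $\lambda$-Lipschitz, with $P_\lambda(0)=0$. In particular, $H^*\ge0$. It is finite, since $D_\lambda$ vanishes for large $\lambda$.

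*Mean.* For every $r$,

$$D_\lambda(1)-D_\lambda(r)\le\big(m(\lambda)-W(r)\big)_+\le\lambda(1-r).$$

Each server therefore finishes in time: $P_\lambda(1)=D_\lambda(1)=m(\lambda)-m(\lambda/w)$. Since $m$ increases from $0$ to $W(1)$, Frullani's integral gives

$$\int_0^1y=\frac1{\log w}\int_0^\infty\big(m(\lambda)-m(\lambda/w)\big)\frac{d\lambda}\lambda=W(1).$$

Thus $H^*$ is admissible.

*Moment.* On a step $t$ of positive length, put

$$\theta(\lambda)=\frac{P_\lambda(\tau_{t+1})-P_\lambda(\tau_t)}{\lambda\,(\tau_{t+1}-\tau_t)}\in[0,1].$$

On this step, $y\log w=\int_0^\infty\theta$, and

$$\Big(\int_0^\infty\theta\Big)^\alpha=\int_0^\infty\alpha\Big(\int_0^\lambda\theta\Big)^{\alpha-1}\theta(\lambda)\,d\lambda\le\int_0^\infty\alpha\lambda^{\alpha-1}\theta(\lambda)\,d\lambda.$$

Multiply by $\tau_{t+1}-\tau_t$ and sum over $t$. Since $P_\lambda(1)=O(\lambda/w)-O(\lambda)$, a change of variable and (1) give

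$$\int_0^1y^\alpha\le\frac{\alpha}{(\log w)^\alpha}\int_0^\infty\lambda^{\alpha-2}\big(O(\lambda/w)-O(\lambda)\big)\,d\lambda=R_\alpha\,\Phi(W).$$

We take expectations, and conclude by Lemma 7.1. ∎

## 4 Lower bound on deterministic lines

We state the bound in Section 4.1, and describe the lines which establish it in Section 4.2.

### 4.1 Statement

**Theorem 10 (Lower bound).** For every $R<R_\alpha$, there is $\gamma_0<1$ with the following property. Let $\gamma_0\le\gamma<1$, and let $H$ be a formula which is unbiased on all $\gamma$-lines. Then there are a $\gamma$-line and an admissible formula $\tilde H$ such that, on this line,

$$\mathbb E H^\alpha>R\,\mathbb E\tilde H^\alpha,\qquad\mathbb E\tilde H^\alpha=\Phi(W)>0.$$

The proof is in Appendix B.

**Richer estimators.** The bound also applies to non-negative estimators which read the names of the visited states, since a line can be padded so that these names only give the time. It applies to randomised ones too, as averaging out the extra randomness keeps the mean and does not increase the moment. We only use the statement for formulae, and this averaging argument.

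### 4.2 Construction of the line

Fix $\gamma$, so that $\tau_t=1-\gamma^t$, and write $u(\tau)=1-\tau$. We choose the costs one after the other, and evaluate $H$ on the costs already chosen. Besides $z$, we follow the two quantities

$$Q(\tau)=W(\tau)-\int_0^\tau y,\qquad G(\tau)=\int_0^\infty b_\lambda(\tau)\,\frac{d\lambda}\lambda,$$

where

$$b_\lambda=\min(q_\lambda,\lambda u),\qquad q_\lambda(\tau)=\max_{r\le\tau}\big(W(\tau)-W(r)-\lambda(\tau-r)\big).$$

The quantity $Q$ is the debt of the formula: the cost it has seen but not yet paid. The quantity $G$ is a reference debt which depends only on the costs.

**Algorithm 11 (A hard line for $H$).**

*Parameters.* Let $\varepsilon>0$ satisfy $(1+2\varepsilon)/w\le1/e$. Put

$$\kappa=\min_{1/w\le v\le1/e}\big(1-\alpha^{1/(\alpha-1)}v\big)(v-v^\alpha),$$

which is positive because $\alpha^{1/(\alpha-1)}<e$. Put also

$$n_j=(1+\varepsilon)^j,\quad J_0=\Big\lceil\frac{4w^2}{\varepsilon^2}\Big\rceil,\quad J=J_0+\Big\lceil\frac1{\kappa\varepsilon^2}\Big\rceil,\quad L_j=\varepsilon^2(j-J_0)_+.$$

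The transmittance is any $\gamma<1$ close enough to one that

$$\frac{1-\gamma}\gamma\le\frac\varepsilon{2w},\qquad(1-\gamma)\,J\,L_J\,n_J^\alpha\le1.\tag{3}$$

*Rounds.* For $j=0,\dots,J$, perform the following two phases. All tests are made at the times $\tau_t$.

1. *Pause.* As long as $Q<L_jG$, add a step of cost $0$.
2. *Burst.* Add steps of cost $(1-\gamma)n_j$, that is, of slope $c=n_j$, until $z\ge n_{j+1}/w$.

All costs after round $J$ are zero. If some pause never ends, all the remaining costs are zero as well.

**Rationale.** A formula with a large debt is given further costs, so it would have done better to pay earlier. A formula with a small debt is given none, so it has paid too fast. The threshold $L_j$ rises slowly from zero, which makes the start and the end of the construction negligible.

Theorems 9 and 10 together give our main result.

**Corollary 12 (Optimal ratio).** For every $\alpha>1$, the least competitive ratio of an admissible formula is $R_\alpha$.

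## 5 Two other realisations of the problem

The same constant governs monotone estimation (Section 5.1) and speed scaling (Section 5.2).

### 5.1 Monotone estimation

A datum $d$ has a value $f(d)\ge0$, which is to be estimated. A seed $\tau$ is drawn uniformly in $[0,1)$. One observes $\tau$ and a set $S(d,\tau)$ of data containing $d$. These sets shrink as $\tau$ grows, and every $d'\in S(d,\tau)$ satisfies $S(d',r)=S(d,r)$ for all $r\le\tau$. This is the model of Cohen (2014a), whose seed is $1-\tau$.

Consider the problems of this kind which have a non-negative unbiased estimator. The *universal ratio* is the least $R$ such that each of them has such an estimator whose second moment, on every datum, is at most $R$ times that of any other.

**Corollary 13 (Universal ratio).** The universal ratio of monotone estimation is $R_2=1.5441\ldots$

The proof is in Section C.1.

### 5.2 Speed scaling

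Finitely many jobs are given to a single processor, which may preempt them. Job $j$ has an amount of work $v_j$, to be done within a time window $I_j$. It is revealed when its window opens. Running at speed $y(\cdot)\ge0$ uses the energy $\int y^\alpha$. An online algorithm is compared with the best schedule which knows all the jobs.

**Corollary 14 (Online speed scaling).** For every $\alpha>1$, some deterministic online algorithm has competitive ratio $R_\alpha$, for arbitrary windows. No online algorithm has a smaller ratio, even if it is randomised and all the deadlines are equal.

The proof is in Section C.2.

## References

Bansal, N., H.-L. Chan, D. Katz and K. Pruhs (2012). "Improved bounds for speed scaling in devices obeying the cube-root rule". *Theory of Computing* 8.

Bansal, N., T. Kimbrel and K. Pruhs (2007). "Speed scaling to manage energy and temperature". *Journal of the ACM* 54.

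Chrobak, M. and C. Kenyon-Mathieu (2006). "Competitiveness via doubling". *SIGACT News* 37.

Cohen, E. (2014a). "Estimation for monotone sampling: competitiveness and customization". *PODC*.

Cohen, E. (2014b). "Variance competitiveness for monotone estimation: tightening the bounds". arXiv preprint.

Cohen, E. and H. Kaplan (2013). "What you can do with coordinated samples". *APPROX-RANDOM*.

Edmonds, J. (1970). "Submodular functions, matroids, and certain polyhedra". *Combinatorial Structures and Their Applications*.

Forsythe, G. E. and R. A. Leibler (1950). "Matrix inversion by a Monte Carlo method". *Mathematical Tables and Other Aids to Computation* 4.

Hardy, G. H., J. E. Littlewood and G. Pólya (1934). *Inequalities*. Cambridge University Press.

Horn, W. A. (1974). "Some simple scheduling algorithms". *Naval Research Logistics Quarterly* 21.

Lux, I. (1980). "Variance versus efficiency in transport Monte Carlo". *Nuclear Science and Engineering* 73.

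Mortier, B., M. Baelmans and G. Samaey (2025). "A study of source term estimators in coupled finite-volume/Monte-Carlo methods with applications to plasma edge simulations in nuclear fusion: analog and collision estimators". *Communications in Computational Physics* 37.

OPG. *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*.

Wasow, W. R. (1952). "A note on the inversion of matrices by random walks". *Mathematical Tables and Other Aids to Computation* 6.

Yao, F., A. Demers and S. Shenker (1995). "A scheduling model for reduced CPU energy". *FOCS*.

## A Proofs for Sections 1 and 2

### A.1 Proof of the comparison of the two formulae, Lemma 3

**Second moments.** This part allows costs of either sign. Fix a trajectory, and put $F_t=\sum_{i\le t}C_i$. The conditional second moment of $H^{\rm FK}$ has the two expressions

$$\sum_t\Gamma_t(2F_tC_t-C_t^2)=\sum_t\Gamma_t(1-\gamma_t)F_t^2.$$

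Let $a=1/\sqrt\gamma$. Take $1+a$ times the first expression, minus $a$ times the second. Maximising each term over $F_t$ gives

$$(1+a)(2F_tC_t-C_t^2)-a(1-\gamma_t)F_t^2\le(1+a)\Big(\frac1a+\gamma_t\Big)\frac{C_t^2}{1-\gamma_t}\le(1+\sqrt\gamma)^2\frac{C_t^2}{1-\gamma_t}.$$

The conditional second moment of $H^{\rm last}$ is $\sum_t\Gamma_tC_t^2/(1-\gamma_t)$, so the first inequality follows.

**Standard deviations.** Let $\Lambda=\sum_{t\le T}(1-\gamma_t)$. Then $\mathbb E\Lambda=1$. The first expression above, with the costs $1-\gamma_t$, gives

$$\mathbb E\Lambda^2=2\,\mathbb E\Lambda-\mathbb E(1-\gamma_T)\le1+\gamma.$$

Hence $\operatorname{sd}(\Lambda)\le\sqrt\gamma$. The first inequality, with the costs $C_t-V(1-\gamma_t)$, gives

$$\operatorname{sd}(H^{\rm FK}-V\Lambda)\le(1+\sqrt\gamma)\operatorname{sd}(H^{\rm last}).$$

The second inequality follows from the triangle inequality.

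**Sharpness.** On a single loop of cost $1-\gamma$ and transmittance $\gamma$, we have $H^{\rm last}=V=1$ and $\operatorname{sd}(H^{\rm FK})=\sqrt\gamma$.

Now take the $\gamma$-line with $C_t=\gamma^{-t/2}$ for $t<n$. Then $V\le1/(1-\sqrt\gamma)$ and $\mathbb E(H^{\rm last})^2=n/(1-\gamma)$, while

$$\mathbb E(H^{\rm FK})^2\ge\frac{1-\gamma}{(1-\sqrt\gamma)^2}\sum_{t<n}\big(1-\gamma^{(t+1)/2}\big)^2.$$

As $n\to\infty$, the ratio of the second moments tends to $(1+\sqrt\gamma)^2$, and $V$ stays bounded. ∎

### A.2 Proof of the least moment, Lemma 7

For $y\ge0$, we have

$$\int_0^1y^\alpha=\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}\Big(\int_0^1(y-\lambda)_+\Big)d\lambda.\tag{4}$$

**First statement.** Fix a trajectory and a step $t$. Consider a deterministic network which reproduces $(C_i,\gamma_i)_{i\le t}$ and has zero costs afterwards. Its potential is $W(\tau_{t+1})$. Since $H$ is non-negative and unbiased there, $\int_0^{\tau_{t+1}}y\le W(\tau_{t+1})$. By linear interpolation,

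$$\int_0^ry\le W(r)\qquad\text{for }0\le r\le1.\tag{5}$$

On the original network, both sides of (5) have expectation $V$ at $r=1$. They are therefore almost surely equal at $r=1$. Consequently, for every $r$,

$$\int_0^1(y-\lambda)_+\ge\int_r^1(y-\lambda)\ge W(1)-W(r)-\lambda(1-r).$$

The maximum of the right-hand side is $O(\lambda)$, and (4) concludes.

**Second statement.** The profile of a $\gamma$-line has finitely many linear pieces. Let $\hat W$ be its greatest convex minorant, and $\hat y$ the slope of $\hat W$. This slope is non-negative, non-decreasing, and constant on each step. The functions $\hat W$ and $W$ agree at $0$, at $1$, and wherever $\hat y$ changes.

Let $r$ be the point from which $\hat y>\lambda$, with $r=1$ if there is none. Then

$$\int_0^1(\hat y-\lambda)_+=W(1)-W(r)-\lambda(1-r)\le O(\lambda).$$

By (4), $\int\hat y^\alpha\le\Phi(W)$.

We extend $\hat y$ to a formula. If the episode agrees with the line, return the value of $\hat y$ on step $T$. If it first differs at a step $t\le T$, return

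$$\frac{W(\tau_t)-\hat W(\tau_t)}{\Gamma_t}+\sum_{i=t}^TC_i.$$

This formula is non-negative. On every trajectory, its conditional mean is $\sum_i\Gamma_iC_i$, so it is admissible. Its moment on the line is at most $\Phi(W)$, and the first statement gives equality.

**Third statement.** We have $z(\tau)\le\lambda$ if and only if $W(\tau)\le W(r)+\lambda(1-r)$ for all $r\le\tau$. This inequality is automatic for $r>\tau$, so the condition reads $W(\tau)\le m(\lambda)$. As $W$ is continuous, the set $\{z>\lambda\}$ has $dW$-measure $O(\lambda)$. We integrate against $\alpha(\alpha-1)\lambda^{\alpha-2}d\lambda$. ∎

## B Proof of the lower bound, Theorem 10

We run Algorithm 11 against $H$. The argument for (5) applies with $\gamma$-lines alone, so $Q\ge0$ throughout. In particular, the rounds $j\le J_0$ have no pause.

### B.1 Bursts and pauses

Let $\sigma_j$ be the time at which burst $j$ ends, and $a_j$ the increase of $W$ during that burst. For $\tau>0$, put

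$$N(\tau)=\sup_{r<\tau}\frac{W(\tau)-W(r)}{\tau-r},\qquad v=\frac zN.$$

**Lemma 15 (Behaviour of the rounds).**

1. Every burst ends, so the construction defines a $\gamma$-line.
2. During burst $j$, we have $N=n_j$ and $v\le(1+2\varepsilon)/w$. If $j\ge1$, we also have $v\ge1/w$.
3. During a pause, $N$ is continuous and non-increasing. It jumps upwards when the next burst starts.
4. For every burst $j\ge1$, we have $\varepsilon\,n_j\,u(\sigma_j)\le2w\,a_j$.

*Proof.* If burst $j$ starts at time $r$, then $z(\tau)\ge n_j(\tau-r)/(1-r)$ during the burst. This bound tends to $n_j>n_{j+1}/w$, so the burst ends. Only finitely many costs are therefore non-zero.

The function $z$ is non-decreasing, and constant during pauses. By its definition,

$$z(\tau')-z(\tau)\le\frac{W(\tau')-W(\tau)}{u(\tau')}\qquad\text{for }\tau\le\tau'.\tag{6}$$

By (3), one step of burst $j$ thus raises $z$ by at most $\varepsilon n_j/(2w)$. By induction, every burst has at least one step, and

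$$\frac{n_{j+1}}w\le z(\sigma_j)\le\frac{n_{j+1}+\varepsilon n_j/2}w.\tag{7}$$

During burst $j$, the current slope $n_j$ is the largest used so far, so $N=n_j$. The bounds on $v$ follow from (7).

During a pause which follows burst $j$, the supremum defining $N$ may be restricted to the times $r$ no later than the start of that burst. It is then a maximum, over a compact set, of jointly continuous functions which are non-increasing in $\tau$. It starts at $n_j<n_{j+1}$, which proves the third statement.

By (7), $z(\sigma_j)-z(\sigma_{j-1})\ge\varepsilon n_j/(2w)$. Together with (6), this gives the last statement. ∎

### B.2 An auxiliary function

We define

$$Y=N^{\alpha-1},\qquad B=\alpha\int_0^\infty\lambda^{\alpha-2}b_\lambda\,d\lambda,\qquad\Psi=YG-B.$$

By Lemma 15, $Y$ is left-continuous and has bounded variation.

**Lemma 16 (Evolution and size of $\Psi$).**

1. The functions $G$ and $B$ are absolutely continuous and vanish at $0$. Almost everywhere,
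$$G'=c\log\frac1v-N,\qquad B'=\frac\alpha{\alpha-1}\,c\,Y\,(1-v^{\alpha-1})-N^\alpha.$$
2. We have $d\Psi=G\,dY+h(v)\,Y\,dW$.
3. We have $zu\le G\le Nu$ and $|\Psi|\le N^\alpha u$.
4. If $1/w\le v\le1/e$, then $\Psi\ge\kappa N^\alpha u$.

*Proof.* We have $q_\lambda>0$ if and only if $\lambda<N$. Moreover,

$$q_\lambda(\tau)-\lambda u(\tau)=\max_{r\le\tau}\big(W(\tau)-W(r)-\lambda(1-r)\big)$$

has the sign of $z-\lambda$. Each $b_\lambda$ is Lipschitz in $\tau$. For almost every $(\tau,\lambda)$, one of the following cases holds.

- If $\lambda<z$, then $b_\lambda=\lambda u$ and $b_\lambda'=-\lambda$.
- If $z<\lambda<N$, then $b_\lambda=q_\lambda>0$. The running minimum of $W(r)-\lambda r$ is locally constant, so $b_\lambda'=c-\lambda$.
- If $\lambda>N$, then $b_\lambda=0$ and $b_\lambda'=0$.

Integrating in $\lambda$ gives the first statement. Fubini's theorem applies because $z(\tau)=\tau$ during burst $0$, so that $\log(1/v)$ is integrable. The second statement is the product rule, in which the terms $N^\alpha$ cancel.

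The function $b_\lambda/\lambda$ is non-increasing in $\lambda$. It equals $u$ up to $z$, and vanishes beyond $N$. This gives the bounds on $G$, and $0\le B\le N^\alpha u$. The third statement follows.

Let $\lambda_0=N\alpha^{-1/(\alpha-1)}$. The function $N^{\alpha-1}-\alpha\lambda^{\alpha-1}$ has zero integral on $[0,N]$ and changes sign at $\lambda_0$. Hence

$$\Psi=\int_0^N\Big(\frac{b_\lambda}\lambda-\frac{b_{\lambda_0}}{\lambda_0}\Big)\big(N^{\alpha-1}-\alpha\lambda^{\alpha-1}\big)\,d\lambda,$$

and the integrand is non-negative. If $v\le1/e$, then $z<\lambda_0$, so $b_{\lambda_0}\le q_z=zu$. Keeping only the range $\lambda\le z$, we obtain

$$\Psi\ge u\Big(1-\frac z{\lambda_0}\Big)\big(N^{\alpha-1}z-z^\alpha\big)=N^\alpha u\,\big(1-\alpha^{1/(\alpha-1)}v\big)(v-v^\alpha).\qquad∎$$

### B.3 Controlling the debt

Let $\ell\le J$ be the last round which begins. If its pause never ends, put $\sigma_\ell=1$, and define the functions at $1$ by their limits. Otherwise, $\ell=J$. In both cases we write

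$$\sigma=\sigma_\ell,\qquad\Delta=N(\sigma)^\alpha u(\sigma),\qquad M=\int_0^\sigma Y\,dW=\sum_jn_j^{\alpha-1}a_j,$$

where the sum runs over the bursts which take place.

**Lemma 17 (Three estimates).** We have

$$M\ge\frac1\varepsilon,\qquad\int_0^\sigma N^\alpha\le M\log w+\frac\alpha{\alpha-1},\qquad\int_{(0,\sigma)}Q\,dY\ge\Delta-2w\varepsilon M-1.$$

*Proof.* **First estimate.** There is no pause up to round $J_0$. During that time, $c=N$ and $v\le1/e$, so $G'\ge0$.

Since $z(\sigma_0)=\sigma_0\in[1/w,1/e]$, we have $G(\sigma_0)\ge\sigma_0(1-\sigma_0)\ge1/(2w)$. Therefore $n_ju(\sigma_j)\ge G(\sigma_j)\ge1/(2w)$ for $j\le J_0$.

By Lemma 15.4, $a_j\ge\varepsilon/(4w^2)$ for $1\le j\le J_0$. Thus $M\ge J_0\varepsilon/(4w^2)\ge1/\varepsilon$.

**Second estimate.** Since $B(\sigma)\ge0=B(0)$, Lemma 16.1 gives

$$\int_0^\sigma N^\alpha\le\frac\alpha{\alpha-1}\int_0^\sigma(1-v^{\alpha-1})\,Y\,dW.$$

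Burst $0$ contributes at most $\alpha/(\alpha-1)$. On the other bursts $v\ge1/w$, so by (1) they contribute at most $M\log w$.

**Third estimate.** The function $Y$ is constant during burst $0$. Consider a round $j\ge1$, which occupies $[\sigma_{j-1},\sigma_j)$.

The positive part of $dY$ on this round is the jump at the start of the burst, if there is one. At that time, $Q\ge L_jG$.

The negative part lies in the pause, and has mass at most $n_J^{\alpha-1}$. Each step of the pause begins with $Q<L_jG$ and lasts at most $1-\gamma$. During the step, $Q$ does not increase and $G'\ge-n_J$. Hence $Q-L_jG\le L_Jn_J(1-\gamma)$ throughout the pause. By (3),

$$\int_{[\sigma_{j-1},\sigma_j)}(Q-L_jG)\,dY\ge-\frac1J.$$

By (2) and Lemma 15.2, $h(v)\le0$ during the burst. Lemma 16.2 therefore gives

$$\int_{[\sigma_{j-1},\sigma_j)}G\,dY\ge\Psi(\sigma_j)-\Psi(\sigma_{j-1}).$$

We sum over the rounds, and then sum by parts, using $L_1=0$:

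$$\int_{(0,\sigma)}Q\,dY\ge L_\ell\Psi(\sigma)-\sum_{j=1}^{\ell-1}(L_{j+1}-L_j)\Psi(\sigma_j)-1.$$

By Lemmas 16.3 and 15.4, the sum on the right is at most

$$\varepsilon^2\sum_{j=1}^{\ell-1}n_j^\alpha u(\sigma_j)\le2w\varepsilon M.$$

It remains to check that $L_\ell\Psi(\sigma)\ge\Delta$. If the last pause never ends, then $u(\sigma)=0$ and both sides vanish. Otherwise, $L_\ell=L_J\ge1/\kappa$, and Lemma 16.4 applies at the end of burst $J$. ∎

### B.4 Conclusion

From now on, we freeze $N$ and $Y$ at their values at $\sigma$ on the interval $[\sigma,1]$, where $W$ is constant. The formula $H$ is unbiased on our line, so $Q(0)=Q(1)=0$. Integration by parts gives

$$\int_0^1Yy=\int_0^1Y\,dW-\int_0^1Y\,dQ=M+\int_{(0,\sigma)}Q\,dY.$$

Let $k=1/\log w$, so that $k<1$. By convexity,

$$y^\alpha\ge\alpha(kN)^{\alpha-1}y-(\alpha-1)(kN)^\alpha.$$

We integrate this inequality and apply Lemma 17:

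$$\begin{aligned}
\mathbb E H^\alpha&\ge\alpha k^{\alpha-1}\big(M+\Delta-2w\varepsilon M-1\big)-(\alpha-1)k^\alpha\Big(\frac Mk+\frac\alpha{\alpha-1}+\Delta\Big)\\
&\ge k^{\alpha-1}\big(M-2\alpha w\varepsilon M-2\alpha\big)\\
&\ge k^{\alpha-1}M\,\big(1-2\alpha(w+1)\varepsilon\big).
\end{aligned}$$

The second line uses $k<1$, which makes the coefficient of $\Delta$ positive. The third uses $M\ge1/\varepsilon$.

By Lemmas 7.3 and 15.2,

$$0<\Phi(W)=\alpha\int_0^\sigma v^{\alpha-1}Y\,dW\le\alpha\Big(\frac{1+2\varepsilon}w\Big)^{\alpha-1}M.$$

For small $\varepsilon$, the last expression of $R_\alpha$ in (1) then gives

$$\frac{\mathbb E H^\alpha}{\Phi(W)}\ge R_\alpha\,\frac{1-2\alpha(w+1)\varepsilon}{(1+2\varepsilon)^{\alpha-1}}.$$

We choose $\varepsilon$ so that the right-hand side exceeds $R$, and then $\gamma_0$ so that (3) holds for $\gamma_0\le\gamma<1$. Neither choice depends on $H$. Lemma 7.2 provides $\tilde H$. ∎

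## C Proofs for the other realisations, Section 5

### C.1 Proof of the universal ratio, Corollary 13

**Upper bound.** For a datum $d$, put $W(0)=0$ and

$$W(\tau)=\sup_{r<\tau}\ \inf_{d'\in S(d,r)}f(d').$$

Let $y(\tau)$ be the value of a non-negative unbiased estimator on $d$, with seed $\tau$. Every $d'\in S(d,r)$ produces the same values on $[0,r]$, so $\int_0^ry\le f(d')$. Hence (5) holds, and $W(1)=f(d)=\int_0^1y$.

Define $m$, $O$ and $\Phi$ as before, with infima in place of minima. The argument of Lemma 7.1 gives $\int y^2\ge\Phi(W)$.

The function $W$ is non-decreasing and left-continuous, so $m$ still increases from $0$ to $W(1)$. Define $P_\lambda$ as in Algorithm 8. Let $\lambda\,\theta(\lambda,\tau)$ be its upper left derivative at $\tau$, which is determined by the observation. We use the estimator

$$\frac1{\log w}\int_0^\infty\theta(\lambda,\tau)\,d\lambda,$$

replaced by zero when the integral is infinite.

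We have $0\le\theta\le1$ and $\int_0^1\lambda\,\theta(\lambda,\tau)\,d\tau=m(\lambda)-m(\lambda/w)$. The two computations in the proof of Theorem 9 therefore apply. The integral is finite for almost every seed, the estimator is unbiased, and its second moment is at most $R_2\Phi(W)$.

**Lower bound.** Take as data the cost sequences of the $\gamma$-lines, with $f=V$. A seed in $[\tau_t,\tau_{t+1})$ reveals $C_0,\dots,C_t$. Averaging an estimator over the seeds of each step gives a formula which is unbiased on all $\gamma$-lines, and does not increase the second moment. Theorem 10 concludes. ∎

### C.2 Proof for speed scaling, Corollary 14

**Lower bound.** Given a $\gamma$-line, release at time $\tau_t$ a job of work $\gamma^tC_t$, with deadline $1$. Consider the expected work done by an online algorithm during step $t$, divided by the length of the step. It is a non-negative function of $C_0,\dots,C_t$. Since all jobs are completed, it defines a formula $H$ which is unbiased on all $\gamma$-lines.

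By Jensen's inequality, the expected energy of the algorithm is at least $\mathbb E H^\alpha$. The speed $\hat y$ of Section A.2 is feasible, and its energy is $\Phi(W)$. Theorem 10 concludes.

**Upper bound.** We use the classical fact that, for a given speed profile, the earliest deadline first rule meets all deadlines whenever some schedule does (Horn 1974; a change of time reduces a variable speed to a constant one).

Number the jobs $1,\dots,n$ in order of release. For a set $K$ of jobs, let $v(K)$ be their total work, and $\ell(K)$ the length of the union of their windows. Put

$$O_j(\lambda)=\max_{K\subseteq\{1,\dots,j\}}\big(v(K)-\lambda\ell(K)\big),\qquad\delta_j(\lambda)=v_j-O_j(\lambda)+O_{j-1}(\lambda).$$

The function $\delta_j$ is known when job $j$ is released. It tends to $0$ as $\lambda\to0$, and equals $v_j$ for large $\lambda$.

*The amounts $\delta_1(\lambda),\dots,\delta_n(\lambda)$ can all be served at speed $\lambda$.* This is the greedy property of polymatroids (Edmonds 1970). Consider the flow problem from the jobs to the elementary time intervals, each with capacity $\lambda$ times its length. By the max-flow min-cut theorem, the maximal flow of the first $j$ jobs is $v(\{1,\dots,j\})-O_j(\lambda)$. When job $j$ is added, augmenting paths never reduce the amount served of an earlier job. The total for the earlier jobs is already maximal, so job $j$ receives exactly $\delta_j(\lambda)$.

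*Each $\delta_j$ is non-decreasing.* Let $\lambda<\lambda'$. Let $K$ attain $O_{j-1}(\lambda)$, and let $K'$ attain $O_j(\lambda')$. Since $\ell$ is submodular and non-decreasing,

$$\lambda\,\ell(K\cup K')+\lambda'\ell(K\cap K')\le\lambda\,\ell(K)+\lambda'\ell(K').$$

Hence $O_{j-1}(\lambda)+O_j(\lambda')\le O_j(\lambda)+O_{j-1}(\lambda')$, that is, $\delta_j(\lambda)\le\delta_j(\lambda')$.

*The algorithm.* Give the server $\lambda$ the amount $\delta_j(\lambda)-\delta_j(\lambda/w)$ of job $j$. This amount lies between $0$ and $\delta_j(\lambda)$. The server runs earliest deadline first, at speed $\lambda$ whenever it has work, and so meets all its deadlines. Let $\theta(\lambda,\tau)$ be the indicator that it is busy at time $\tau$.

Mix the servers with the weight $d\lambda/(\lambda\log w)$. By Frullani's integral, job $j$ receives exactly $v_j$ within its window. The total speed

$$y(\tau)=\frac1{\log w}\int_0^\infty\theta(\lambda,\tau)\,d\lambda$$

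is therefore feasible, and it is computed online. The processor runs earliest deadline first at this speed.

*Energy.* The total work of the server $\lambda$ is $O_n(\lambda/w)-O_n(\lambda)$. The moment computation of Theorem 9 gives

$$\int y^\alpha\le R_\alpha\,\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}O_n(\lambda)\,d\lambda.$$

Any feasible speed $\tilde y$ does at least the work $v(K)$ on the union of the windows of $K$. Hence $\int(\tilde y-\lambda)_+\ge O_n(\lambda)$. By the identity (4), taken over the whole time axis, $\int y^\alpha\le R_\alpha\int\tilde y^\alpha$. ∎
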